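# Least squares estimation of weak ARMA models with explosive or non-invertible regimes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the least squares estimator (LSE) of an ARMA$(p,q)$ model whose coefficients follow an observed Markov chain and whose errors are uncorrelated but possibly dependent. The moment conditions usually placed on products of the coefficients are removed, and only strict stationarity and invertibility are kept. The information may then be infinite, even for a bounded process. We prove that the LSE remains strongly consistent and that it converges at rates $n^{1/\min(2,\kappa)}$, where the index $\kappa$ is identified on each of four explicit orthogonal subspaces. For Gaussian errors these rates cannot be improved. In the directions that are faster than $\sqrt n$, the LSE behaves as in a regression whose design is independent of its errors. In some boundary cases we obtain only the exponents of the rates.

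## 1. Introduction

Least squares estimation of ARMA models with observed regime changes (ARMARC) was developed by Francq and Gautier (2004a, 2004b) for independent errors. Boubacar Maïnassara and Rabehasaina (2020), hereafter BMR, extended it to weak white noises. They obtained a $\sqrt n$-normal limit with a sandwich covariance matrix.

The examples of BMR stress that a regime may be explosive although the process is stationary. Their condition (A5a), however, requires the eighth moments of the products of companion matrices to decay. This leaves little room for such regimes. For the Markov chain of their simulations, it covers less than 4% of the range over which one moving-average coefficient can exceed one while the model stays invertible (Section 5). We ask what the LSE does on the rest of that range.

It does not break down, and it is usually faster. Two indices $\kappa_a$ and $\kappa_b$, one for each side of the model, determine the rates. Three features deserve mention.

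- Fast rates do not require heavy-tailed data. A two-regime MA(1) with bounded or Gaussian noise can be estimated at any prescribed polynomial rate above $\sqrt n$, for suitable true coefficients.
- Non-invertible regimes also accelerate the estimation of the autoregressive coefficients, except on a subspace that we determine. For a generic ARMARC(1,1) this subspace is the line through $a^0-b^0$.
- In the accelerated directions, the errors become asymptotically independent of the regressors. This holds under the noise assumptions of BMR, with no martingale property.

The indices are those of Kesten (1973); see de Saporta (2005) and Roitershtein (2007) for scalar Markovian coefficients, and Damek and Zienkiewicz (2018) for triangular matrices. These works concern tails rather than estimation. The homogeneous harmonic functions used below come from this theory (see Guivarc'h and Le Page, 2016). We prove the bounds we need, because our matrices may be singular, reducible or arithmetic.

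Rates faster than $\sqrt n$ are classical for errors with infinite variance (Davis and Resnick, 1986; Mikosch et al., 1995) and at a moving-average unit root (Davis and Dunsmuir, 1996). For autoregressions with observed regimes and martingale errors, Sayedana et al. (2021) derive the bound $O(\sqrt{\log n/n})$ from the theorem of Lai and Wei (1982), assuming bounded empirical second moments. The recent theory for hidden regimes and weak noise (Boubacar Maïnassara, Bra and Rabehasaina, 2026) assumes mean-square stability. To our knowledge, the rates below are new even for independent Gaussian errors.

Section 2 sets out the model and Section 3 states the results. Sections 4 and 5 give examples and numerical values, and Section 6 concludes. All proofs are in the appendix.

## 2. Model and assumptions

Let $(\Delta_t)$ take values in a set $\mathcal S$ with $K$ elements. We observe $(X_t,\Delta_t)$, $1\le t\le n$, where
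$$X_t-\sum_{i=1}^pa_i^0(\Delta_t)X_{t-i}=\epsilon_t-\sum_{j=1}^qb_j^0(\Delta_t)\epsilon_{t-j}.\tag{2.1}$$
The parameter $\theta_0=(a^0,b^0)$ belongs to $\Theta\subset\mathbb R^d$, with $d=(p+q)K$. For $\theta=(a,b)$, put
$$A^\theta_s(z)=1-\sum_ia_i(s)z^i,\qquad B_s^\theta(z)=1-\sum_jb_j(s)z^j .$$
Let $\mathbf A^\theta_s$ and $\mathbf B^\theta_s$ be the companion matrices, with the coefficients in the first row and ones on the subdiagonal. We omit the superscript at $\theta_0$. We identify $h=\theta-\theta_0$ with the pair of polynomial families $(h^a,h^b)=(A^\theta-A,\,B^\theta-B)$.

For a family of matrices $M=(M_s)_{s\in\mathcal S}$, write $M_{t:u}=M_{\Delta_t}\cdots M_{\Delta_{u+1}}$, the empty product being the identity. Its Lyapunov exponent is the almost sure limit of $t^{-1}\log\|M_{t:0}\|$. The following assumptions hold throughout.

**(H1)** $(\Delta_t)$ is a stationary Markov chain, independent of $(\epsilon_t)$, with transition probabilities $\pi(s,s')\ge\pi_*>0$.

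**(H2)** $(\epsilon_t)$ is strictly stationary, centered and uncorrelated, with variance $\sigma^2>0$. For some $\nu>0$, $E|\epsilon_0|^{4+2\nu}<\infty$ and its strong mixing coefficients satisfy $\sum_k\alpha(k)^{\nu/(2+\nu)}<\infty$.

**(H3)** $\Theta$ is compact and $\theta_0$ is an interior point. The Lyapunov exponents of $\mathbf A$, and of $\mathbf B^\theta$ for each $\theta\in\Theta$, are negative.

**(H4)** The rational functions $B_s/A_s$, $s\in\mathcal S$, are not all equal.

Assumption (H2) is the noise assumption of BMR. Assumption (H1) is stronger than their mixing condition on the regimes. Assumption (H3) is the usual condition for strict stationarity and invertibility (Brandt, 1986). If (H4) fails, $X$ is an ordinary ARMA process that does not depend on the regimes. We assume neither coprimeness nor exact orders.

The residuals $e_t(\theta)$, $t\ge1$, are obtained from (2.1) with $\theta$ in place of $\theta_0$, setting $X_t$ and $e_t(\theta)$ to zero for $t\le0$. The LSE $\hat\theta_n$ is any measurable minimizer over $\Theta$ of
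$$Q_n(\theta)=\frac1{2n}\sum_{t=1}^ne_t^2(\theta).$$

## 3. Main results

### 3.1. Strict stationarity

Define the *index* of a family $M$ by
$$\kappa(M)=\sup\{r>0:\ E\|M_{t:0}\|^r\to0\}\in[0,\infty],$$
with the value $\infty$ in dimension zero. Put $\kappa_a=\kappa(\mathbf A)$ and $\kappa_b=\kappa(\mathbf B)$. Condition (A5a) of BMR implies $\kappa_a,\kappa_b>8$.

**Proposition 3.1.** *The indices $\kappa_a$ and $\kappa_b$ are positive. Equation (2.1) has a causal strictly stationary solution $X$. For each $\theta\in\Theta$, the residual recursion has a causal strictly stationary solution $\epsilon_t(\theta)$, which is analytic in $\theta$. Moreover, $\epsilon_t(\theta)=\epsilon_t$ a.s. if and only if $\theta=\theta_0$.*

That switching can restore identifiability lost within single regimes is known for deterministic systems (Petreczky et al., 2020).

### 3.2. Preliminary results

Let $R$ be the greatest common divisor of the polynomials $B_s$, normalized by $R(0)=1$. Put $\tilde B_s=B_s/R$ and $\tilde q=\max_s\deg\tilde B_s$. Define
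$$\begin{aligned}\mathcal N_a&=\{(\tilde B_sU-U(0)A_s)_{s\in\mathcal S}:\ \deg U\le p-\tilde q\}\subset\mathbb R^{pK},\\ \mathcal N_b&=\{(\tilde B_sV)_{s\in\mathcal S}:\ \deg V\le q-\tilde q,\ V(0)=0\}\subset\mathbb R^{qK},\end{aligned}$$
where the real polynomials $U$ and $V$ do not depend on $s$. By (H4), $\dim\mathcal N_a=(p-\tilde q+1)_+$, and clearly $\dim\mathcal N_b=q-\tilde q$.

Choose an orthonormal basis $f_1,\dots,f_d$ of $\mathbb R^d$ adapted to the four subspaces below, and attach an index $\kappa_k$ to each $f_k$.

| Subspace containing $f_k$ | Index $\kappa_k$ |
|---|---|
| $\mathcal N_a\times\{0\}$ | $\kappa_a$ |
| $\mathcal N_a^\perp\times\{0\}$ | $\min(\kappa_a,\kappa_b)$ |
| $\{0\}\times\mathcal N_b$ | $\infty$ |
| $\{0\}\times\mathcal N_b^\perp$ | $\kappa_b$ |

All coordinates now refer to this basis. Put
$$\gamma_{n,k}=n^{1/\min(2,\kappa_k)},\qquad \Gamma_n=\operatorname{diag}(\gamma_{n,k}),\qquad D_t=\Gamma_n^{-1}\nabla\epsilon_t(\theta_0),$$
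$$S_n=\sum_{t=1}^n\epsilon_tD_t,\qquad J_n=\sum_{t=1}^nD_tD_t'.$$

We call the model *critical* if $\kappa_a=2$, or $\kappa_b=2$, or $\kappa_a=\kappa_b<2$. The notation $O^*(c_n)$ means $O_P(c_n)$ for a non-critical model. For a critical model it means $O_P(n^\delta c_n)$ for every $\delta>0$.

**Proposition 3.2.** *The matrix $J_n$ is invertible with probability tending to one, and $S_n$, $J_n$ and $J_n^{-1}$ are $O^*(1)$.*

### 3.3. Asymptotic properties

**Theorem 3.3 (Consistency).** *$\hat\theta_n\to\theta_0$ almost surely.*

**Theorem 3.4 (Rates).** *We have*
$$\Gamma_n(\hat\theta_n-\theta_0)=-J_n^{-1}S_n+o_P(1)=O^*(1).$$

**Theorem 3.5 (Optimality).** *Let the noise be Gaussian, and let $P^n_\theta$ be the law of the observations. Suppose that $\Gamma_nh_n\to0$. For a critical model, suppose that $n^\delta\Gamma_nh_n\to0$ for some $\delta>0$. Then $\|P^n_{\theta_0+h_n}-P^n_{\theta_0}\|_{TV}\to0$.*

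Thus, for a non-critical model, no estimator of the $k$th coordinate has error $o_P(1/\gamma_{n,k})$ uniformly over $|\Gamma_n(\theta-\theta_0)|\le1$. For a critical model the exponents are still optimal.

Call a coordinate *slow* if $\kappa_k>2$ and *fast* if $\kappa_k<2$. The superscripts $\mathrm{sl}$ and $\mathrm f$ denote the corresponding blocks. With $\dot\epsilon_t=\nabla^{\mathrm{sl}}\epsilon_t(\theta_0)$, put
$$J=E\,\dot\epsilon_0\dot\epsilon_0',\qquad I=\sum_{k\in\mathbb Z}\operatorname{Cov}(\epsilon_0\dot\epsilon_0,\ \epsilon_k\dot\epsilon_k).$$
For tight sequences, $Y_n\simeq Z_n$ means that the bounded Lipschitz distance between their laws tends to zero.

**Theorem 3.6 (Asymptotic distribution).** *Let the model be non-critical. Let $\zeta\sim\mathcal N(0,J^{-1}IJ^{-1})$ and let $\epsilon^*$ be a copy of $\epsilon$, with $\zeta$, $\epsilon^*$ and $(\Delta,\epsilon)$ independent. Then, with the slow coordinates listed first,*
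$$\Gamma_n(\hat\theta_n-\theta_0)\ \simeq\ \Big(\zeta,\ -(J_n^{\mathrm f})^{-1}\sum_{t=1}^nD_t^{\mathrm f}\epsilon_t^*\Big).$$

If $\kappa_a,\kappa_b>2$, there is no fast block and this is the limit found by BMR. We do not claim that the law of the fast block converges, since no non-arithmeticity condition is imposed on the coefficients.

### 3.4. Testing linear restrictions

Let $L$ be an $m_0\times d$ matrix of rank $m_0$. Put $\hat\sigma^2=2Q_n(\hat\theta_n)$ and $\hat{\mathcal J}_n=\sum_t\nabla e_t(\hat\theta_n)\nabla e_t(\hat\theta_n)'$. The standard Wald statistic for the hypothesis $L\theta_0=l_0$ is
$$\mathbf W_n=\hat\sigma^{-2}(L\hat\theta_n-l_0)'(L\hat{\mathcal J}_n^{-1}L')^{-1}(L\hat\theta_n-l_0).$$

**Corollary 3.7.** *Let the model be non-critical and let $L\theta_0=l_0$.*

1. *If the noise is Gaussian, $\mathbf W_n$ converges in law to $\chi^2_{m_0}$.*
2. *If $L$ involves only fast coordinates, then $\limsup_nP(\mathbf W_n\ge x)\le m_0/x$ for all $x>0$, for every noise satisfying (H2).*
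3. *If $L$ involves only fast coordinates and the noise is i.i.d. with nonzero fourth cumulant, no subsequence of $\mathbf W_n$ converges in law to $\chi^2_{m_0}$.*

In fast directions, then, the standard statistic has a conservative critical value that is valid for all weak noises, with no sandwich correction. On the other hand, independence of the errors no longer gives a chi-squared limit.

## 4. Examples

### 4.1. The ARMARC(0,1) model

Let $X_t=\epsilon_t-b^0(\Delta_t)\epsilon_{t-1}$, with $b^0$ non-constant. Then $\mathcal N_b=\{0\}$, so all coefficients have the same rate. The index $\kappa_b$ is finite exactly when some $|b^0(s)|$ exceeds one. It is then the positive number $\kappa$ for which the matrix $(\pi(s,s')|b^0(s')|^\kappa)$ has spectral radius one.

Take two equiprobable i.i.d. regimes and $b^0=((3/2)^k,(1/2)^k)$, with $k>1/2$. Then $E\log|b^0(\Delta_0)|<0$ and $\kappa_b=1/k$. Hence
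$$\hat\theta_n-\theta_0=O_P(n^{-k}).$$
Yet $X$ is bounded when the noise is bounded, and 1-dependent when the noise is i.i.d.

### 4.2. The ARMARC(1,1) model

Let $b^0$ be non-constant and $a^0\ne b^0$. Then $\mathcal N_b=\{0\}$, and $\mathcal N_a$ is the line through $a^0-b^0$. If $\kappa_b<2<\kappa_a$, exactly $2K-1$ coordinates converge at rate $n^{1/\kappa_b}$, and one converges at rate $\sqrt n$.

The exception comes from the identity
$$\epsilon_t-X_t=b^0(\Delta_t)(\epsilon_{t-1}-X_{t-1})-(a^0-b^0)(\Delta_t)X_{t-1}.$$
It shows that the derivative of the residual with respect to $a$, in the direction $a^0-b^0$, is $\epsilon_t-X_t$. This variable has finite variance.

## 5. Numerical illustration

The simulations of BMR use two regimes with $\pi(1,1)=\pi(2,2)=0.95$ and $|b^0(2)|=0.85$. The equation for $\kappa=\kappa_b$ becomes
$$|b^0(1)|^\kappa=\frac{1-0.95y}{0.95-0.9y},\qquad y=0.85^\kappa .$$

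| Modulus of $b^0(1)$ | 1.006 | 1.023 | 1.041 | 1.066 | $\uparrow1.176$ |
|---|---|---|---|---|---|
| $\kappa_b$ | 8 | 2 | 1 | 1/2 | $\downarrow0$ |
| Rate exponent for $\hat b$ | 1/2 | 1/2 | 1 | 2 | $\uparrow\infty$ |

The model is invertible up to $1.176$, while condition (A5a) fails beyond $1.006$. The rate exceeds $\sqrt n$ on about 87% of the interval $(1,1.176)$. These figures are computed from the formula above and say nothing about finite-sample accuracy.

## 6. Conclusion

For Markov regimes with positive transitions, least squares needs no moment condition on products of the coefficients. When second moments fail, it attains the faster optimal rates without any knowledge of the indices. Three questions remain open: the subpolynomial factors in critical models, the exceptional subspaces when some transitions are forbidden, and a test of exact asymptotic level in fast directions under a general weak noise.

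## Appendix A. Proofs

The constants $C,c>0$ and $\rho\in(0,1)$ may change from line to line. We write $E_s$ for expectation given $\Delta_0=s$, and $E_\Delta$ for expectation given the whole chain. Put $\|x\|_n^2=\sum_{t=1}^n|x_t|^2$ and $\langle x,y\rangle_n=\sum_{t=1}^nx_ty_t$.

The pair $(\Delta,\epsilon)$ is ergodic. By (H1), every finite word of regimes has positive probability, and
$$\text{the joint law of }(\Delta_u)_{u\le t}\text{ and }(\Delta_u)_{u>t}\text{ is at most }C\text{ times the product of their laws.}\tag{A.1}$$

We use three facts about strong mixing.

- **Davydov (1968).** If $Y$ and $Z$ depend on stretches of the noise separated by a lag $k$, then $|\operatorname{Cov}(Y,Z)|\le C\|Y\|_{L^r}\|Z\|_{L^{r'}}\alpha(k)^{1-1/r-1/r'}$ whenever $1/r+1/r'<1$.
- **Volkonskii and Rozanov (1959).** If $Y_1,\dots,Y_j$ have modulus at most one and depend on successive stretches separated by lags at least $k$, then $|E\prod Y_i-\prod EY_i|\le16j\,\alpha(k)$.
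- **Herrndorf (1984).** Consider a centered, not necessarily stationary sequence that is bounded in $L^{2+\nu}$ and satisfies the mixing condition in (H2). If the variance of $n^{-1/2}$ times its $n$th partial sum converges, then this normalized sum is asymptotically centered normal with the limiting variance.

### A.1. Proof of Proposition 3.1

The sequence $\mu_t(r)=\max_sE_s\|M_{t:0}\|^r$ is submultiplicative. Hence $\mu_t(r)\le C\rho^t$ for $0<r<\kappa(M)$.

Suppose that $M$ is block triangular with two diagonal blocks. The off-diagonal block of $M_{t:0}$ is a sum over $i+j=t-1$. Each term is bounded by $C$ times the norm of a product of $i$ matrices of one block, times the norm of a product of $j$ matrices of the other, and the two products occupy disjoint time intervals. By (A.1) and induction, the index of a block triangular family is the smallest index of its diagonal blocks.

A *filter* $G$ is a sequence of functions $G_i$ on $\mathcal S^i$, $i\ge0$. It acts by
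$$(Gx)_t=\sum_{i\ge0}G_{t,i}x_{t-i},\qquad G_{t,i}=G_i(\Delta_t,\dots,\Delta_{t-i+1}).$$
Filters form a non-commutative algebra under composition, and those with $G_0=1$ are invertible. A polynomial family $(P_s)$ with a common constant term is the filter whose coefficients at time $t$ are those of $P_{\Delta_t}$. If $U$ does not depend on $s$, the family $(P_sU)$ is the composition $PU$. In particular $B=\tilde BR$. We put $H=A^{-1}B$.

Let $\mathcal F_r$ be the class of filters with $E|G_{0,i}|^r\le C\rho^i$. For $G\in\mathcal F_r$, the variable $v_t(G)=\sum_i|G_{t,i}|$ belongs to $L^r$. In
$$(G\bar G)_{t,i}=\sum_{j\le i}G_{t,j}\bar G_{t-j,i-j},$$
the two factors depend on disjoint time intervals. So (A.1) shows that $\mathcal F_r$ is an algebra. The same holds for filters depending on $\theta$, with a supremum over $\theta$ inside the expectation.

Let $\iota$ be the unit impulse at time $0$ and let $x=H\iota$. Then $x_t$ is a function of $(\Delta_1,\dots,\Delta_t)$. On the constant word $s$, it is the $t$th Taylor coefficient of $B_s/A_s$. By (H4), there is a first index $k_0\ge1$ at which this function is not constant.

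**Lemma A.1.** *If $P$ and $\bar P$ are polynomial families with $P_s(0)=0$ and $PH=\bar P$, then $P=\bar P=0$.*

*Proof.* Suppose that $P_s\ne0$, and let $P_{s,j}z^j$ be its term of lowest degree, so that $j\ge1$. Apply both sides to $\iota$, at time $t=k_0+j$ and with $\Delta_t=s$. The word $(\Delta_1,\dots,\Delta_{k_0})$ remains free. The identity expresses $P_{s,j}x_{k_0}$ through constants and the $x_i$ with $i<k_0$. Thus $x_{k_0}$ is constant, a contradiction. ∎

**Proof of Proposition 3.1.** Fix $\theta\in\Theta$. By (H3) and Fatou's lemma, there is a $t$ with $E_s\log\|\mathbf B^\theta_{t:0}\|<0$ for all $s$. Hence $\max_sE_s\|\mathbf B^\theta_{t:0}\|^r<1$ for some $r>0$. This inequality persists when a supremum over a small complex ball around $\theta$ is put inside the expectation. The same argument applies to $\mathbf A^\theta$ near $\theta_0$.

Submultiplicativity and compactness now give a bounded open set $\mathcal U\subset\mathbb C^d$ containing $\Theta$, and a positive $r_0<\min(1,\kappa_a,\kappa_b)$, such that
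$$E\sup_{\theta\in\mathcal U}\|\mathbf B^\theta_{t:0}\|^{r_0}\le C\rho^t.\tag{A.2}$$
The coefficients of $A^{-1}$ and $(B^\theta)^{-1}$ are entries of products of companion matrices. Therefore the series $X=H\epsilon$ and $\epsilon(\theta)=(B^\theta)^{-1}A^\theta H\epsilon$ converge absolutely. The second is holomorphic on $\mathcal U$, and $\sup_{\mathcal U}|\epsilon_t(\theta)|\in L^{r_0}$.

Define the random vector $\phi_t$ by $h'\phi_t=(h^aX-h^b\epsilon)_t$. Then
$$u(\theta):=\epsilon(\theta)-\epsilon\quad\text{satisfies}\quad(B^\theta u(\theta))_t=h'\phi_t.\tag{A.3}$$
If $h'\phi_t=0$ a.s., its variance given $\Delta$ vanishes, so $h^aH=h^b$. Lemma A.1 gives
$$h'\phi_t=0\ \text{a.s.}\quad\Longrightarrow\quad h=0.\tag{A.4}$$
This proves the last assertion. ∎

**Lemma A.2.** *Almost surely, $\sup_{\mathcal U}|e_t(\theta)-\epsilon_t(\theta)|$ decays geometrically. The functions $\sum_{t\le n}(e_t^2(\theta)-\epsilon_t^2(\theta))$ are a.s. bounded on $\mathcal U$ and Lipschitz near $\theta_0$, uniformly in $n$. The same holds near $\theta_0$ for any initial values that are bounded and holomorphic there.*

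*Proof.* For $t>p$, the difference $e_t(\theta)-\epsilon_t(\theta)$ solves the homogeneous recursion associated with $B^\theta$. Its decay follows from (A.2) and the Borel–Cantelli lemma. Since $\sup_{\mathcal U}|\epsilon_t(\theta)|$ grows at most polynomially, $\sum_t\sup_{\mathcal U}|e_t^2(\theta)-\epsilon_t^2(\theta)|$ is finite. Cauchy's estimates give the Lipschitz bound. ∎

### A.2. Products of matrices

A subspace is called *invariant* if every matrix of the family preserves it.

**Lemma A.3.**

1. *Consider a companion family of positive index. A proper invariant subspace does not contain the first basis vector $\mathbf e_1$. All the matrices agree on it, and their restriction has index $\infty$.*
2. *The polynomial $R$ has no zero in the closed unit disc. The companion family $\tilde{\mathbf B}$ of order $\tilde q$ of $(\tilde B_s)$ has index $\kappa_b$, and it has no nonzero proper invariant subspace.*

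*Proof.* 1. The vector $\mathbf e_1$ is cyclic for each companion matrix, and the difference of two such matrices has range in $\mathbb R\mathbf e_1$. This gives the first two claims. The powers of the common restriction tend to zero because the index is positive.

2. A zero $z$ of $R$ gives a common eigenvector of the $\mathbf B_s$ with eigenvalue $1/z$. Hence $|z|>1$. If $\tilde q=0$, the $\mathbf B_s$ coincide and $\kappa_b=\infty$. Otherwise the surjection
$$(y_t,\dots,y_{t-q+1})\mapsto((Ry)_t,\dots,(Ry)_{t-\tilde q+1})$$
intertwines $\mathbf B_s$ and $\tilde{\mathbf B}_s$. Its kernel has index $\infty$ by part 1, so the two indices are equal.

On a nonzero proper invariant subspace, the $\tilde{\mathbf B}_s$ would agree and so share an eigenvalue. A nonzero common eigenvalue contradicts the coprimeness of the $\tilde B_s$. A zero one contradicts the definition of $\tilde q$. ∎

**Lemma A.4.** *Let $0<\kappa=\kappa(M)<\infty$. There are a proper invariant subspace $\mathcal W$ and a function $\psi$ such that*
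$$\psi(s,z)=\sum_{s'}\pi(s,s')\psi(s',M_{s'}z),\qquad c\operatorname{dist}(z,\mathcal W)^\kappa\le\psi(s,z)\le C\operatorname{dist}(z,\mathcal W)^\kappa .$$

*Proof.* We have $\mu_t(\kappa)\ge1$ for all $t$, since otherwise $\mu_t(r)<1$ for some $r>\kappa$. Also $\mu_t(\kappa)\le C^{(\kappa-r)t}\mu_t(r)$ for $r<\kappa$. Hence $c_\lambda=\sum_t\lambda^t\mu_t(\kappa)$ is finite for $0<\lambda<1$, and $c_\lambda\to\infty$ as $\lambda\uparrow1$. Put
$$\psi_\lambda(s,z)=c_\lambda^{-1}\sum_{t\ge0}\lambda^tE_s|M_{t:0}z|^\kappa .$$
These functions are uniformly bounded and equicontinuous on bounded sets. They satisfy $\sum_{s,j}\psi_\lambda(s,\mathbf e_j)\ge c$ and
$$\psi_\lambda(s,z)=c_\lambda^{-1}|z|^\kappa+\lambda\sum_{s'}\pi(s,s')\psi_\lambda(s',M_{s'}z).$$

A subsequential limit $\psi$ as $\lambda\uparrow1$ is nonzero and satisfies the stated equation. It is continuous, $\psi(s,yz)=|y|^\kappa\psi(s,z)$ for real $y$, and $\psi(s,z+\bar z)\le2^\kappa(\psi(s,z)+\psi(s,\bar z))$. Thus the zero set of $\psi(s,\cdot)$ is a subspace. Since all transitions are positive, the equation shows that this subspace $\mathcal W$ is independent of $s$ and invariant. The bounds follow from the last inequality and compactness of the unit sphere of $\mathcal W^\perp$. ∎

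We say that a family is *of type $\kappa$* if it is block triangular, one diagonal block is a companion family of index $\kappa\in(0,\infty)$, and all other diagonal blocks have larger index.

**Lemma A.5.** *If $M$ is of type $\kappa$ and $0<\beta\le1$, then for all $x>0$,*
$$\sum_{t\ge0}P(\|M_{t:0}\|>x)\le Cx^{-\kappa},\tag{A.5}$$
$$P\Big(\sum_{i\ge0}\|M_{0:-i}\|^\beta>x^\beta\Big)\le Cx^{-\kappa}.\tag{A.6}$$

*Proof.* For any family of positive index and $x\ge1$, let $N(x)=\#\{t\ge0:\|M_{t:0}\|>x\}$. At the first such time $\tau$, the norm is at most $C_0x$, where $C_0=\max_s\|M_s\|$. The event $N(x)>j$ then requires $\|M_{\tau+i:\tau}\|>1/C_0$ for some $i\ge j$. The strong Markov property gives
$$P(N(x)>j)\le C\rho^jP(N(x)>0).\tag{A.7}$$
Using the reversed chain, the same bound holds for $N^-(x)=\#\{i\ge0:\|M_{0:-i}\|>x\}$.

Apply Lemma A.4 to the companion block, and consider its quotient by $\mathcal W$. The maximal inequality for the nonnegative martingales $\psi(\Delta_t,M_{t:0}\mathbf e_j)$ gives $P(N(x)>0)\le Cx^{-\kappa}$ for this quotient. By (A.7), the quotient satisfies (A.5) for $x\ge1$. For $x<1$, use Markov's inequality with an exponent below $\kappa$. The restriction to $\mathcal W$ has index $\infty$ by Lemma A.3.

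It remains to show that (A.5) survives when an adjacent diagonal block $\bar M$ of index larger than $\kappa$ is added. That block satisfies (A.5) by Markov's inequality. For the off-diagonal sum described in Section A.1, allot the threshold $x/(2(j+1)^2)$ to the term containing $j$ matrices of $\bar M$. By (A.1), the sum over $t$ of the tail probabilities is at most
$$Cx^{-\kappa}\sum_j(j+1)^{2\kappa}E\|\bar M_{j:0}\|^\kappa\le Cx^{-\kappa}.$$
This proves (A.5). In particular, $P(N^-(x)>0)\le Cx^{-\kappa}$ for the whole family.

For (A.6), it suffices to take $x=2^k$ with $k\ge1$. The variable $\sum_i\min(1,\|M_{0:-i}\|)^\beta$ has moments of all orders. Suppose that $N^-(2^k)=0$ and that $N^-(2^{k-j})\le j^2$ for $1\le j\le k$. Then the terms exceeding one sum to at most $C2^{k\beta}$. By (A.7), these conditions fail with probability at most
$$C2^{-k\kappa}\Big(1+\sum_j2^{j\kappa}\rho^{j^2}\Big)\le Cx^{-\kappa}.\qquad∎$$

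A *realization* of a filter $G$ with $G_0=0$ consists of a family $M$, linear forms $\ell_s$ and a vector $z_0$ such that
$$G_{t,t-u}=\ell_{\Delta_t}(M_{t-1:u}z_0),\qquad t>u .$$
We denote by $\mathcal Z$ the smallest invariant subspace containing $z_0$.

**Lemma A.6.** *Suppose that a realization of $G$ has an invariant subspace $\mathcal X$ with the following properties:*

- *$M$ acts on $\mathcal X$ as a companion family of index $\kappa\in(0,\infty)$, and the quotient by $\mathcal X$ has larger index;*
- *some $\ell_s$ does not vanish identically on $\mathcal X$;*
- *$\mathcal X\subset\mathcal Z$.*

*Then there is $c>0$ such that, for all $s$ and all large $N$,*
$$P_s\Big(\max_{0\le u<t\le N}|G_{t,t-u}|\ge cN^{1/\kappa}\Big)\ge c .$$

*Proof.* Take $\psi$ and $\mathcal W$ from Lemma A.4, applied to the whole family $M$. For all $t$,
$$\psi(s,z)\le CE_s\operatorname{dist}(M_{t:0}z,\mathcal W)^\kappa .$$
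Letting $t\to\infty$ shows that $\mathcal W$ contains every invariant subspace of index larger than $\kappa$. It also shows that $\mathcal X\subset\mathcal W$ would force $\psi=0$. Hence $z_0\notin\mathcal W$.

Let $\mathcal W_0$ be the largest invariant subspace on which all the $\ell_s$ vanish. The subspace $\mathcal W_0\cap\mathcal X$ is proper in $\mathcal X$, so it has index $\infty$. Moreover, $\mathcal W_0/(\mathcal W_0\cap\mathcal X)$ embeds in the quotient by $\mathcal X$. Thus $\mathcal W_0\subset\mathcal W$. For some $j_0$, the space $\mathcal W_0$ is the common kernel of the forms $\ell_{s_0}M_{s_1}\cdots M_{s_j}$ with $0\le j<j_0$. Consequently
$$\psi(s,z)^{1/\kappa}\le C\max_{j<j_0,\ s_0,\dots,s_j}|\ell_{s_0}(M_{s_1}\cdots M_{s_j}z)|.\tag{A.8}$$

A *trial* started at a stopping time $u$ follows the martingale
$$Y_t=\psi(\Delta_t,M_{t:u}z_0)/\psi(\Delta_u,z_0)$$
until it leaves $(1/2,N)$. The trial succeeds if it leaves upwards. Since $Y_{t+1}\le Y_t/\pi_*$, optional stopping shows that the conditional probability of success is at least $\pi_*/(2N)$. Since $M$ has positive index, the duration has a geometric conditional tail, uniformly in $N$.

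Run $\lfloor\eta N\rfloor$ trials in succession from time $0$. For a small fixed $\eta>0$, Chebyshev's inequality shows that they all end before time $N/2$ with probability tending to one. The probability of at least one success is bounded away from zero. After the first success, the word attaining the maximum in (A.8) occurs with conditional probability at least $\pi_*^{j_0}$. This produces a coefficient of modulus at least $cN^{1/\kappa}$. ∎

### A.3. Proof of Proposition 3.2

**Lemma A.7.** *Let $Y_t=\sum_{i\ge1}g_{t,i}\epsilon_{t-i}$, where the coefficients are $\Delta$-measurable, and let $v_t=\sum_i|g_{t,i}|<\infty$. Then*
$$E_\Delta\|Y\|_n^2+E_\Delta|\langle\epsilon,Y\rangle_n|^2\le C\|v\|_n^2 .$$

*Proof.* The first term is at most $\sigma^2\|v\|_n^2$. Consider four time indices, not all equal, and split them at their largest gap. By whiteness, the fourth cumulant of the noise equals the covariance of the products on the two sides of this gap. The gap is at least a third of the diameter. Davydov's inequality therefore bounds the cumulant by $\varphi(\text{diameter})$, for a non-increasing summable sequence $\varphi$.

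In $E(\epsilon_t\epsilon_{t-i}\epsilon_{t'}\epsilon_{t'-j})$ with $i,j\ge1$, all pairings vanish unless $t=t'$. The second term is thus at most $\sum_{t,t'}v_tv_{t'}\big(\varphi(|t-t'|)+\sigma^41_{t=t'}\big)\le C\|v\|_n^2$. ∎

**Lemma A.8.** *Let $h\mapsto G^h$ be a linear map on a Euclidean space. Suppose that each $G^h$ with $h\ne0$ satisfies the hypotheses of Lemma A.6, with the same $\kappa$. Then*
$$\sup_{h\ne0}\frac{n^{1/\kappa}|h|}{\|G^h\epsilon\|_n}=O_P(1).$$

*Proof.* Let $(g_k)$ be an orthonormal basis and put $v_t=\sum_kv_t(G^{g_k})$. By (A.6), $P(v_0>y)\le Cy^{-\kappa}$. Fix $\delta>0$. For an integer $m$, put $N=\lfloor n/(2m)\rfloor$ and $x=N^{1/\kappa}$. Call an event *negligible* if its probability tends to zero as $n\to\infty$ and then $m\to\infty$.

For large $n$, we have $E\sum_{t\le n}(v_t/x)^{\kappa/2}1_{v_t>x}\le C_1m$, with $C_1$ independent of $m$. So there is an event $\Omega$ of probability at least $1-\delta$ on which
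$$\#\{1\le t\le n:v_t>\lambda x\}\le C_1m\,\delta^{-1}\lambda^{-\kappa/2}\qquad\text{for all }\lambda\ge1 .$$

Fix a unit vector $h$, and let $c$ be its constant in Lemma A.6. Choose $\lambda=\lambda(h,\delta)$ so that the bound above is at most $cm/4$. In each interval $(2jN,(2j+1)N]$, $0\le j<m$, select the first $t$, if there is one, such that
$$v_t\le\lambda x\qquad\text{and}\qquad\max_i|G^h_{t,i}|\ge cx .$$
Let $\mathcal T$ be the $\Delta$-measurable set of selected times. By Lemma A.6 and the Markov property, the number of intervals in which the second condition is met dominates a binomial variable with parameters $m$ and $c$. Hence $|\mathcal T|\ge cm/4$ on $\Omega$, outside a negligible event.

Put $\Sigma(g)=m^{-1}x^{-2}\sum_{t\in\mathcal T}(G^g\epsilon)_t^2$. For a unit vector $g$,
$$E_\Delta\Sigma(g)\le\sigma^2\lambda^2,\qquad E_\Delta\Sigma(h)\ge\sigma^2c^2|\mathcal T|/m .$$
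Since $G^g\in\mathcal F_r$ for $r<\kappa$, we have $\max_{1\le t\le n}\sum_{i>N/2}|G^g_{t,i}|=o_P(1)$ for fixed $m$. Discarding these lags changes $\Sigma(g)$ and its conditional mean by $o_P(1)$. Once they are discarded, Davydov's inequality bounds the conditional variance of $\Sigma(g)$ by
$$C\lambda^4\big(m^{-1}+\alpha(\lfloor N/2\rfloor)^{\nu/(2+\nu)}\big).$$

On $\Omega$, outside a negligible event, we therefore have $\Sigma(h)\ge\sigma^2c^3/8$ and $\Sigma(g_k)\le2\sigma^2\lambda^2$ for all $k$. Because $\sqrt\Sigma$ is a seminorm, it follows that $\Sigma(g)\ge\sigma^2c^3/32$ on a neighbourhood of $h$ depending only on $h$ and $\delta$.

Cover the unit sphere by finitely many such neighbourhoods. The event $\Omega$ is common to all of them. For a large fixed $m$ and all large $n$, we obtain $\inf_{|g|=1}\|G^g\epsilon\|_n^2\ge c_\delta mx^2$ with probability at least $1-2\delta$. ∎

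**Proof of Proposition 3.2.** By (A.3), the derivative of $\epsilon(\theta)$ at $\theta_0$ in the direction $h$ is $T^h\epsilon$, where
$$T^h=B^{-1}(h^aH-h^b).$$
Write $T^k=T^{f_k}$.

*Upper bounds.* Let $x=H\iota$ and $y=T^h\iota$. The equations $By=h^ax-h^b\iota$ and $Ax=B\iota$ give a realization of $T^h$. Its state consists of the last $q$ values of $y$, the last $p$ values of $x$ and the last $q$ values of $\iota$. Its diagonal blocks are $\mathbf B$, $\mathbf A$ and a nilpotent shift. There are three simplifications.

- If $h^a=0$, the block $\mathbf A$ can be dropped.
- If $h\in\mathcal N_a\times\{0\}$, then $T^h=R^{-1}UH-U(0)$. So $\mathbf B$ can be replaced by the companion matrix of $R$, which has index $\infty$.
- If $h\in\{0\}\times\mathcal N_b$, then $T^h=-R^{-1}V$.

Thus $T^k\in\mathcal F_r$ for every $r<\kappa_k$. If the model is non-critical and $\kappa_k<2$, then $T^k$ has a realization of type $\kappa_k$.

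If a nonnegative stationary sequence satisfies $P(v_0>x)\le Cx^{-\kappa}$, truncation at a large multiple of $n^{1/\kappa}$ gives
$$\sum_{t=1}^nv_t^r=O_P(n^{r/\kappa})\qquad(r>\kappa).\tag{A.9}$$
In particular, $\|v(G)\|_n=O_P(n^{1/\min(2,r)})$ for $G\in\mathcal F_r$. Together with (A.6), this yields $\|v(T^k)\|_n=O^*(\gamma_{n,k})$. By Lemma A.7, $S_n$ and $J_n$ are $O^*(1)$.

*Lower bounds.* We must prove, uniformly in $h=\sum_kh_kf_k$, that
$$\gamma_{n,k}|h_k|\le O^*(1)\,\|T^h\epsilon\|_n\qquad\text{for each }k.\tag{A.10}$$
For $P=B$ or $P=R$, there is an a.s. finite variable $Z$ such that
$$\|PT^h\epsilon\|_n\le C\|T^h\epsilon\|_n+Z|h|.\tag{A.11}$$

*Step 1.* We have $BT^h\epsilon=h'\phi$. By (A.4), the matrix $E\phi_0\phi_0'1_{|\phi_0|\le\lambda}$ is positive definite for large $\lambda$. The ergodic theorem and (A.11) give $\sqrt n\,|h|\le C\|T^h\epsilon\|_n$ for all $h$, a.s. for large $n$. This proves (A.10) when $\kappa_k\ge2$.

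*Step 2.* Suppose that $\kappa_a<2$. For $h^a\ne0$, realize $h^aH$ using the $x$- and $\iota$-coordinates, and let $\mathcal X$ be the space of $x$-coordinates. Some output form is nonzero on $\mathcal X$. By the definition of $k_0$, two suitable words of length $k_0$ lead to states whose difference is a nonzero multiple of $\mathbf e_1\in\mathcal X$. Since $\mathbf e_1$ is cyclic, $\mathcal X\subset\mathcal Z$. Lemma A.8, (A.11) and Step 1 give
$$n^{1/\kappa_a}|h^a|\le O_P(1)\|h^aX\|_n\le O_P(1)\big(\|h'\phi\|_n+\sqrt n|h|\big)\le O_P(1)\|T^h\epsilon\|_n .$$

*Step 3.* Suppose that $\kappa_b<2$. Put $\mathcal E=\mathcal N_a^\perp\times\mathcal N_b^\perp$ if $\kappa_b<\kappa_a$, and $\mathcal E=\{0\}\times\mathcal N_b^\perp$ otherwise. For $h\in\mathcal E\setminus\{0\}$, consider
$$G^h=RT^h=\tilde B^{-1}(h^aH-h^b).$$
Realize it with the diagonal blocks $\tilde{\mathbf B}$, $\mathbf A$ and a shift, dropping $\mathbf A$ when $h^a=0$. Let $\mathcal X$ be the invariant space on which $\tilde{\mathbf B}$ acts. The first two hypotheses of Lemma A.6 hold with $\kappa=\kappa_b$. By Lemma A.3, $\mathcal Z\cap\mathcal X$ is either $\mathcal X$ or $\{0\}$.

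Suppose that it is $\{0\}$. On $\mathcal Z$, the $\mathcal X$-coordinates are then linear functions of the other coordinates. Hence $G^h=UH+U_1$ for polynomials $U$ and $U_1$ that do not depend on the regime. Applying $\tilde B$ and using $AH=\tilde BR$, we get
$$\big(h^a-\tilde BU+U(0)A\big)H=h^b+\tilde B\big(U_1+U(0)R\big).$$
The family multiplying $H$ has zero constant term. By Lemma A.1, it vanishes, and so does the right-hand side. Comparing degrees gives $h\in\mathcal N_a\times\mathcal N_b$, which contradicts $h\in\mathcal E\setminus\{0\}$. Therefore $\mathcal X\subset\mathcal Z$, and Lemma A.8 applies on $\mathcal E$.

Now let $h$ be arbitrary, and let $\bar h$ be its projection on $\mathcal E$. Steps 1 and 2 prove (A.10) for every $f_k\perp\mathcal E$. The upper bounds then give $\|T^{h-\bar h}\epsilon\|_n\le O^*(1)\|T^h\epsilon\|_n$. By Lemma A.8, (A.11), Step 1 and the triangle inequality,
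$$n^{1/\kappa_b}|\bar h|\le O_P(1)\|RT^{\bar h}\epsilon\|_n\le O^*(1)\|T^h\epsilon\|_n .$$
This proves (A.10) for the remaining coordinates. ∎

### A.4. Proofs of Theorems 3.3, 3.4 and 3.5

**Proof of Theorem 3.3.** Put $G^{k,\theta}=(B^\theta)^{-1}BT^k$, so that $u(\theta)=\sum_kh_kG^{k,\theta}\epsilon$. By (A.2), the $\Delta$-measurable variables $w_t=\sum_{k,i}\sup_{\mathcal U}|G^{k,\theta}_{t,i}|$ belong to $L^{r_0}$. Let $\chi_t=1_{w_t\le\lambda}$ and
$$F_{n,k}(\theta)=\sum_{t=1}^n\chi_t\epsilon_t(G^{k,\theta}\epsilon)_t .$$
For $\theta\in\Theta$,
$$\sum_{t=1}^n(\epsilon_t^2(\theta)-\epsilon_t^2)\ge\sum_{t=1}^n\chi_tu_t^2(\theta)+2h'F_n(\theta)-\sum_{t=1}^n(1-\chi_t)\epsilon_t^2 .$$

By (A.3), $(h'\phi_t)^2\le C\sum_{j=0}^qu_{t-j}^2(\theta)$. Sum this over those $t\in(q,n]$ for which $|\phi_t|,w_t,\dots,w_{t-q}$ are all at most $\lambda_0$. For a large fixed $\lambda_0$, (A.4) and the ergodic theorem give $\sum_t\chi_tu_t^2(\theta)\ge cn|h|^2$. This holds a.s. for large $n$, simultaneously for all $\theta\in\Theta$ and $\lambda\ge\lambda_0$. Since $Q_n(\hat\theta_n)\le Q_n(\theta_0)$, Lemma A.2 yields
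$$c|\hat\theta_n-\theta_0|^2\le\frac Cn\sup_\Theta|F_n|+\frac1n\sum_{t=1}^n(1-\chi_t)\epsilon_t^2+O(1/n).\tag{A.12}$$

For fixed $\lambda$, the summands of $F_n$ are centered and have an integrable supremum. The uniform ergodic theorem shows that the right-hand side of (A.12) tends a.s. to $\sigma^2P(w_0>\lambda)$. Let $\lambda\to\infty$. ∎

**Proof of Theorem 3.4.** Take $\lambda=n^{1/4}$ in (A.12). Since $F_n$ is holomorphic, the mean value inequality and Lemma A.7 give
$$E\sup_\Theta|F_n|^2\le C\int_{\mathcal U}E|F_n|^2\le Cn\lambda^2 .$$
Also $P(w_0>\lambda)\le C\lambda^{-r_0}$. Hence $|\hat\theta_n-\theta_0|^2=O_P(n^{-r_0/4})$. With $\delta_0=r_0/10$, we have $|\hat\theta_n-\theta_0|\le n^{-\delta_0}$ with probability tending to one.

Consider complex $h$ with $|h|\le n^{-\delta_0}$. Put $\xi=\Gamma_nh$, $Y^h=u(\theta_0+h)-T^h\epsilon$ and $\bar T=T^{(0,h^b)}=-B^{-1}h^b$. Since $B^\theta=B(1-\bar T)$,
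$$Y^h=\sum_{j=1}^{m-1}\bar T^jT^h\epsilon+(B^\theta)^{-1}B\,\bar T^mT^h\epsilon .$$

The first sum is a finite combination of terms $h_{k_1}\cdots h_{k_l}T^{k_1}\cdots T^{k_l}\epsilon$ with $l\ge2$. The product filter belongs to $\mathcal F_r$ for every $r<\min_i\kappa_{k_i}$. By Lemma A.7, its output $Z$ satisfies
$$\|Z\|_n+|\langle\epsilon,Z\rangle_n|=O_P\big(n^{\delta_0/2}\max_i\gamma_{n,k_i}\big).$$
Moreover, $|h_{k_1}\cdots h_{k_l}|\max_i\gamma_{n,k_i}\le n^{-\delta_0}|\xi|$.

At each time, the last term of $Y^h$ is bounded by $|h|^{m+1}$ times a stationary variable in $L^{r_0}$ that does not depend on $h$. Its norm and its inner product with $\epsilon$ are therefore $O_P(n^{1/r_0+1/2})|h|^{m+1}$. Use $\sqrt n|h|\le|\xi|$ and fix $m$ large. Uniformly in $h$, we obtain
$$\|Y^h\|_n+|\langle\epsilon,Y^h\rangle_n|\le O_P(n^{-\delta_0/2})|\xi|.\tag{A.13}$$

With Lemma A.2 and Proposition 3.2, this gives, uniformly for real $|h|\le n^{-\delta_0}$,
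$$2n\{Q_n(\theta_0+h)-Q_n(\theta_0)\}=2\xi'S_n+\xi'J_n\xi+O^*(n^{-\delta_0/2})(|\xi|+|\xi|^2).\tag{A.14}$$
The left-hand side is nonpositive at $\hat\xi=\Gamma_n(\hat\theta_n-\theta_0)$. Proposition 3.2 then implies $\hat\xi=O^*(1)$.

The point $\bar\xi=-J_n^{-1}S_n$ is admissible with probability tending to one. Comparing (A.14) at $\hat\xi$ and at $\bar\xi$ gives $(\hat\xi-\bar\xi)'J_n(\hat\xi-\bar\xi)\le O^*(n^{-\delta_0/2})$. Hence $\hat\xi-\bar\xi=o_P(1)$. ∎

**Proof of Theorem 3.5.** Enlarge the observations by adding the whole chain and $(\epsilon_t)_{t\le0}$. This can only increase the total variation distance, and the law of the added variables does not depend on $\theta$. Given them, $(X_1,\dots,X_n)$ has density
$$(2\pi\sigma^2)^{-n/2}\exp\Big(-\frac1{2\sigma^2}\sum_{t=1}^n\bar e_t^2(\theta)\Big).$$
Here $\bar e_t(\theta)$ solves the residual recursion whose initial values, for $t\le0$, are $\epsilon_t$ for the residuals and $((A^\theta)^{-1}B^\theta\epsilon)_t$ for the observations.

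These initial values are a.s. bounded and holomorphic near $\theta_0$, by the proof of Proposition 3.1. By Lemma A.2, expansion (A.14) holds for $\bar e$ as well. The likelihood ratio of $\theta_0+h_n$ to $\theta_0$ therefore tends to one in probability under $\theta_0$. It has mean one, so it converges in $L^1$ by Scheffé's lemma. ∎

### A.5. Proofs of Theorem 3.6 and Corollary 3.7

**Proof of Theorem 3.6.** Write $D_t^{\mathrm f}=\sum_{u<t}\tau_{t,u}\epsilon_u$, where $\tau_{t,u}$ has coordinates $T^k_{t,t-u}/\gamma_{n,k}$ for the fast indices $k$. Choose $\beta\in(1/2,1)$ such that $2\beta$ exceeds every fast $\kappa_k$. By (A.6) and (A.9), and then by conditioning on $\Delta$,
$$\sum_{t=1}^n\Big(\sum_u|\tau_{t,u}|^\beta\Big)^2=O_P(1),\qquad\sum_{t=1}^n|D_t^{\mathrm f}|^{2\beta}=O_P(1).\tag{A.15}$$

The ergodic theorem gives $J_n^{\mathrm{sl}}\to J$ and $\max_{t\le n}|D_t^{\mathrm{sl}}|\to0$. Thus $\sum_t|D_t^{\mathrm{sl}}|^r\to0$ for every $r>2$. By Hölder's inequality and (A.15), the off-diagonal block of $J_n$ is $o_P(1)$. In view of Proposition 3.2 and Theorem 3.4, it suffices to prove that
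$$(S_n^{\mathrm{sl}},\,S_n^{\mathrm f},\,J_n^{\mathrm f})\simeq\Big(\zeta_0,\ \sum_tD_t^{\mathrm f}\epsilon_t^*,\ J_n^{\mathrm f}\Big),\tag{A.16}$$
where $\zeta_0\sim\mathcal N(0,I)$ is independent of everything else.

*Step 1: truncation.* As in Francq and Zakoïan (1998), keep only the lags $i\le m$ in the slow filters. By Lemma A.7, the resulting score $S_{n,m}$ differs from $S_n^{\mathrm{sl}}$ by a term that tends to zero in $L^2$ as $m\to\infty$, uniformly in $n$. The bound in the proof of that lemma also shows that the series $I$ converges absolutely, and that its truncated version $I_m$ tends to $I$.

In the fast part, keep only the entries with $|\tau_{t,u}|>\eta$. By (A.15), the discarded entries satisfy
$$\sum_t\Big(\sum_u|\tau_{t,u}|1_{|\tau_{t,u}|\le\eta}\Big)^2\le\eta^{2-2\beta}O_P(1).$$
By Lemma A.7 and the whiteness of $\epsilon^*$, their effect on both sides of (A.16) vanishes in probability as $n\to\infty$ and then $\eta\to0$. We may therefore fix $m$ and $\eta$.

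By (A.15), the number of retained entries is $O_P(1)$. Up to an event of arbitrarily small probability, it is at most a fixed $n_0$. On the exceptional event we discard all entries. Let $\mathcal R$ and $\mathcal C$ be the sets of row indices $t$ and column indices $u$ of the retained entries.

*Step 2: rows and columns are far apart.* Fix an integer $r$, and let $M^k$ be a realization of type $\kappa_k$ of $T^k$. Suppose that $t\in\mathcal R$, $u\in\mathcal C$ and $|t-u|\le r$. Products of at most $r$ matrices are bounded. So for large $n$ there are fast indices $k$ and $l$ with
$$\sup_{i\ge0}\|M^k_{t-r-1:\,t-r-1-i}\|>c\,n^{1/\kappa_k},\qquad\sup_{i\ge0}\|M^l_{u+i:\,u}\|>c\,n^{1/\kappa_l},$$
where $c$ depends on $r$ and $\eta$. Each event has probability $O(1/n)$ by (A.5). The first depends on the regimes before time $u$, and the second on those after $u$. By (A.1) and a union bound over $O(n)$ pairs,
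$$P(\operatorname{dist}(\mathcal R,\mathcal C)\le r)=O(1/n).$$

*Step 3: conditioning on the regimes.* Given $\Delta$, the summands of $S_{n,m}$ are centered, bounded in $L^{2+\nu}$ before normalization, and have mixing coefficients at most $\alpha(k-m)$ for $k>m$. By the ergodic theorem and dominated convergence, the conditional variance of $S_{n,m}$ tends a.s. to $I_m$. Herrndorf's theorem shows that its conditional law tends a.s. to $\mathcal N(0,I_m)$.

Delete the summands of $S_{n,m}$ whose window $[t-m,t]$ is within distance $r$ of $\mathcal R\cup\mathcal C$. This changes the score by $O(n^{-1/2})$ in $L^2$. On the event $\operatorname{dist}(\mathcal R,\mathcal C)>r$, the sets $\mathcal R$, $\mathcal C$ and the union of the remaining windows are at mutual distances greater than $r$. Read in increasing order, their elements form at most $4n_0+1$ runs, each contained in one of the three sets. Each remaining window lies in a single run.

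Apply the Volkonskii–Rozanov inequality to all the runs, and then to the runs of each set. The conditional characteristic function of $(S_{n,m},\epsilon_{\mathcal R},\epsilon_{\mathcal C})$ is thus the product of its three marginals, up to an error $Cn_0\alpha(r)+o(1)$.

Adjoin the retained array $(\tau_{t,u})_{\mathcal R\times\mathcal C}$, and pad with zeros to obtain a vector of fixed dimension. This vector is tight. Let $n\to\infty$ and then $r\to\infty$. Its characteristic function differs by $o(1)$ from the one obtained by replacing $S_{n,m}$ with an independent $\mathcal N(0,I_m)$ vector and $\epsilon_{\mathcal R}$ with $\epsilon^*_{\mathcal R}$. The two vectors therefore have the same limit laws along every subsequence.

The truncated $S_n^{\mathrm f}$ is a polynomial in the array, $\epsilon_{\mathcal R}$ and $\epsilon_{\mathcal C}$. The truncated $J_n^{\mathrm f}$ is a polynomial in the array and $\epsilon_{\mathcal C}$ only. The continuous mapping theorem gives the truncated form of (A.16), and Step 1 completes the proof. ∎

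**Proof of Corollary 3.7.** Apply Cauchy's estimates in the complex variable $\xi$ to (A.13). With Lemma A.2, this gives $\Gamma_n^{-1}\hat{\mathcal J}_n\Gamma_n^{-1}=J_n+o_P(1)$. By (A.14), $\hat\sigma^2\to\sigma^2$ in probability. Let $L_n$ have orthonormal rows spanning the row space of $L\Gamma_n^{-1}$. Then
$$\mathbf W_n=\sigma^{-2}S_n'J_n^{-1}L_n'(L_nJ_n^{-1}L_n')^{-1}L_nJ_n^{-1}S_n+o_P(1).$$

1. For Gaussian noise, $I=\sigma^2J$. By (A.16), in any subsequential limit of $(L_n,J_n,S_n)$, the conditional law of $S_\infty$ given $J_\infty$ is $\mathcal N(0,\sigma^2J_\infty)$. The limit of $\mathbf W_n$ is thus $\chi^2_{m_0}$.

2. By (A.16), $\mathbf W_n\simeq\mathbf W_n^*=\sigma^{-2}\|\Pi\epsilon^*\|_n^2$. Here $\Pi$ is an orthogonal projection of rank $m_0$, independent of $\epsilon^*$. When $J_n$ is invertible, its range lies in the column space of the matrix with rows $(D_t^{\mathrm f})'$; otherwise choose it arbitrarily. Whiteness gives $E\mathbf W_n^*=m_0$. Every limit law therefore has mean at most $m_0$, and Markov's inequality applies.

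3. Let $c_4\ne0$ be the fourth cumulant. Then
$$E(\mathbf W_n^*)^2=m_0^2+2m_0+c_4\sigma^{-4}E\sum_t\Pi_{tt}^2 .$$
The variables $(\mathbf W_n^*)^2$ are uniformly integrable, by the Marcinkiewicz–Zygmund inequality with exponent $4+2\nu$. Since $\Pi_{tt}\le\|(J_n^{\mathrm f})^{-1}\|\,|D_t^{\mathrm f}|^2$, (A.15) gives
$$m_0=\sum_t\Pi_{tt}\le\big(\max_t\Pi_{tt}\big)^{1-\beta}O_P(1).$$
Hence $\liminf_nE\sum_t\Pi_{tt}^2>0$, and no limit law has the second moment of $\chi^2_{m_0}$. ∎
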